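\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\sa}{\mathsf{a}}
\newcommand{\sfb}{\mathsf{b}}
\newcommand{\sg}{\mathsf{g}}

\title{Approximation properties of neural ODEs of fixed width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the flow map of the neural ODE $\dot u=\sigma(Au+b)$, placed between two affine maps. De Marinis et al.\ proved that these networks are dense in $\cC(\R^m,\R^n)$ when their width is unbounded. We prove that width $m+n+10$ is enough, for every Lipschitz activation function that is not affine. The number of parameters therefore depends on neither the target nor the accuracy. For the LeakyReLU and its smoothed versions, the same width is enough under simultaneous constraints on the flow map and on the affine maps: every $L$-Lipschitz map is a limit of networks whose stability bound, computed from spectral and logarithmic norms, is at most $L$. This is impossible below width $m+n-5$, so the width in the constrained theorem is optimal up to an absolute additive constant.
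\end{abstract}

\section{Introduction}
A one-layer weight-tied neural ordinary differential equation (neural ODE) is an autonomous system
\begin{equation}\label{eq:node}
    \dot u(t)=\sigma(Au(t)+b),\quad t\in[0,1],
\end{equation}
with $A\in\R^{d\times d}$, $b\in\R^d$, and a Lipschitz function $\sigma:\R\to\R$ acting on each entry. Its time-$1$ flow map $\phi=\phi_{A,b}$ becomes a model for functions from $\R^m$ to $\R^n$ after composition with two affine maps:
\begin{equation}\label{eq:net}
    \varphi(x)=\ell_2\circ\phi\circ\ell_1(x)=A_2\phi(A_1x+b_1)+b_2,\quad x\in\R^m.
\end{equation}
The width $d$ is both the dimension of the state and the total number of neurons.

De Marinis, Murari, Celledoni, Guglielmi, Owren and Tudisco \cite[Theorem 2.1]{source} proved that the networks \eqref{eq:net} approximate every continuous function if $d$ may be arbitrarily large. Their proof takes $A=I$, which turns $\varphi$ into a classical shallow network, and their experiments suggest that coupling the neurons is more efficient. They also study two stability constraints, one on the Lipschitz constant of $\phi$ and one on the norms of $A_1$ and $A_2$. They obtain universality results for each constraint alone, but do not determine what can be approximated under both. This paper addresses the two resulting questions: how large must the width be, and how much expressiveness does the stability bound cost?

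\subsection{Our contribution}
We prove three results for the architecture \eqref{eq:node}--\eqref{eq:net}, which we leave unchanged.
\begin{itemize}
    \item Networks of width $m+n+10$ are universal approximators if and only if $\sigma$ is not affine (Theorem \ref{th:uat}). Apart from Lipschitz continuity, nothing is assumed on $\sigma$.
    \item For activation functions of LeakyReLU type, networks of width $m+n+10$ with stability bound at most $L$ approximate every $L$-Lipschitz map (Theorem \ref{th:stable}). No other map can be a limit of such networks.
    \item The first result needs width at least $\max\{m+1,n\}$, and the second needs in addition width at least $m+n-5$ (Theorem \ref{th:lower}).
\end{itemize}
Both constructions use the nonlinearity of a single neuron. A small linear system acts as a clock, and concentrates the effect of this neuron at instants that are linearly independent over $\Q$. By Kronecker's theorem, one frequency can then prescribe the phase of an oscillator at any finite number of these instants. In this way the neuron does the work of a wide network in Theorem \ref{th:uat}, and of a deep one in Theorem \ref{th:stable}.

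\subsection{Existing literature}
Shallow networks of unbounded width are universal exactly when their continuous activation function is not a polynomial \cite{leshno}. For neural ODEs, Dupont et al.\ \cite{dupont} in 2019 and Zhang et al.\ \cite{zhang} in 2020 described topological obstructions and removed them by enlarging the state. Universality at a fixed state dimension is known when the vector field may be arbitrarily complex \cite{zhang}, or when the weights vary with time or depth \cite{ruiz,zhou}. In both cases the number of parameters is unbounded. Interpolation by autonomous flows, and obstructions to uniform approximation by them, are studied in \cite{liu}.

Universality with a fixed number of parameters goes back to Maiorov and Pinkus \cite{maiorov} in 1999, who designed an activation function for the purpose. Yarotsky \cite{yarotsky} and Shen et al.\ \cite{shen} found elementary ones. We borrow from these two papers the idea of storing many values in one parameter by an irrational winding. Yarotsky also showed that feedforward networks of fixed size cannot be universal with the LeakyReLU or $\tanh$. Iteration offers a way around this. Zhang et al.\ \cite{zlz} obtained universality by repeating one ReLU network of fixed size. In 2026, Abadie et al.\ \cite{abadie} constructed, for each $f\in\cC([-1,1])$, a recurrent ReLU network with at most $5320$ hidden neurons whose output converges to $f$. These results concern discrete time and a particular activation function. In continuous time, Bournez and Pouly \cite{bournez} gave a fixed polynomial ODE whose solutions approximate any continuous function of time.

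Under Euclidean Lipschitz constraints, Murari et al.\ \cite{murari25} proved in 2025 that suitable residual networks are dense in the scalar $1$-Lipschitz functions. The vector-valued case was settled in 2026 by Goujon \cite{goujon} for ReLU networks, and by Murari et al.\ \cite{murari26} for several further architectures. The last two works let both width and depth grow, and all three give each layer its own weights. Lemma \ref{lem:half} adapts an idea of \cite{goujon}. Our lower bound is related to the theorem of Cheng et al.\ \cite{cheng} that some contractions of finite subsets of $\R^m$, $m\ge2$, cannot be performed continuously in $\R^{2m-1}$. We know of no earlier result that gives density in the $L$-Lipschitz maps with both a certified constant $L$ and a fixed number of parameters.

\subsection{Preliminaries}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|f\|_{\infty,K}=\max_{x\in K}\|f(x)\|$, and $z_+=\max\{z,0\}$, entrywise for vectors. The standard basis vectors are $e_i$, and $\mathbf 1$ is the vector of ones. The logarithmic norm $\mu_2(A)$ is the largest eigenvalue of $(A+A^\top)/2$.

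\begin{definition}
    We denote by $\cH_d$ the set of networks \eqref{eq:net} of width $d$. A set of functions \emph{approximates} $f\in\cC(\R^m,\R^n)$ if, for each compact $K\subset\R^m$ and each $\varepsilon>0$, it contains some $\varphi$ with $\|f-\varphi\|_{\infty,K}\le\varepsilon$. It is a \emph{universal approximator} if it approximates every such $f$.
\end{definition}

Adding an unused neuron shows that $\cH_d\subset\cH_{d+1}$. If $u$ solves $\dot u=\sigma(Au+b)$ on $[0,T]$, then $u(Tt)/T$ solves \eqref{eq:node} with weights $(TA,b)$. Hence any final time $T>0$ gives the same set $\cH_d$.

Only the statements about stability use the slope condition of \cite{source}.

\begin{assumption}\label{ass:slope}
    There is $\alpha\in(0,1)$ such that $\alpha\le\frac{\sigma(z)-\sigma(z')}{z-z'}\le1$ for all $z\ne z'$.
\end{assumption}

\subsection{Paper organisation}
Section \ref{sec:uat} proves universality at fixed width and recalls the stability bound. Section \ref{sec:lower} gives the lower bounds on the width. Section \ref{sec:stable} treats approximation under both constraints.

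\section{Universal approximation theorem}\label{sec:uat}
Our first result removes the unbounded width from \cite[Theorem 2.1]{source}.

\begin{theorem}\label{th:uat}
    Let $\sigma:\R\to\R$ be Lipschitz continuous and let $d\ge m+n+10$. Then $\cH_d$ is a universal approximator for $\cC(\R^m,\R^n)$ if and only if $\sigma$ is not affine.
\end{theorem}

The proof rests on Kronecker's theorem and three further lemmas.

\begin{lemma}[Kronecker, Theorem 444 in \cite{hardy}]\label{lem:kron}
    If $\tau_1,\dots,\tau_J\in\R$ are linearly independent over $\Q$, then $\{(\omega\tau_1,\dots,\omega\tau_J):\omega\in\R\}$ is dense in $(\R/2\pi\mathbb Z)^J$.
\end{lemma}

\begin{lemma}\label{lem:clock}
    There is $\kappa\in(0,1/4)$ such that the critical points in $[0,\infty)$ of
    \[
        S(t)=(\sin t-\kappa e^{-t})^2
    \]
    form a sequence $0<t_0<t_1<\cdots$ that is linearly independent over $\Q$. Moreover, $t_j-j\pi/2\to0$, the numbers $\gamma_j=S''(t_j)/2$ are nonzero, $|\gamma_j|\to1$, and $S(t_j)=0$ exactly for even $j$.
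\end{lemma}

\begin{proof}
    Put $s(t)=\sin t-\kappa e^{-t}$. The function $g(\tau)=e^\tau\sin\tau$ has positive derivative on $(-\pi/6,\pi/6)$, and maps this interval onto a neighbourhood of $[-1/4,1/4]$. Let $h$ be its analytic inverse. A zero $t\ge0$ of $s$ has the form $j\pi/2+\tau$ with $|\tau|<\pi/6$ and $j\ge0$ even. A zero of $s'$ has the same form with $j$ odd. In both cases the equation reads $g(\tau)=\kappa\rho_j$, where $\rho_j=(-1)^{\lfloor j/2\rfloor}e^{-j\pi/2}$. Hence
    \[
        t_j=j\pi/2+h(\kappa\rho_j).
    \]
    We have $\gamma_j=(\cos t_j+\kappa e^{-t_j})^2$ for even $j$, and $\gamma_j=\kappa^2e^{-2t_j}-\sin^2t_j$ for odd $j$. This proves every claim except independence.

    The function $h$ is not a polynomial. Otherwise $h\circ g$ would be the identity on all of $\R$, whereas $g(0)=g(\pi)$. Suppose that a finite integer combination $\sum_jn_jt_j$ vanishes for uncountably many $\kappa$. By analyticity it vanishes identically, and its Taylor series at $\kappa=0$ gives $\sum_jn_j\rho_j^r=0$ for infinitely many $r$. Since $|\rho_j|$ is strictly decreasing, all $n_j$ vanish. Thus only countably many $\kappa$ have to be excluded.
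\end{proof}

We fix such a $\kappa$ throughout the paper. Expanding the square shows that $S(t)$ is an affine function of
\begin{equation}\label{eq:theta}
    \Theta(t)=(\cos2t,\ \sin2t,\ e^{-t}\cos t,\ e^{-t}\sin t,\ e^{-2t})\in\R^5.
\end{equation}
This vector solves a linear system $\dot\Theta=G_0\Theta$ with $\mu_2(G_0)\le0$.

The next lemma is a stationary phase formula for Lipschitz functions.

\begin{lemma}\label{lem:phase}
    Let $\sigma$ be Lipschitz continuous and not affine. There are a sequence $k\to\infty$ and functions $\Psi_j:\R\to\R$, $j\ge0$, with the following properties.
    \begin{enumerate}
        \item The $\Psi_j$ vanish at $0$ and are Lipschitz on each bounded interval, uniformly in $j$.
        \item Let $T>t_0$ differ from all $t_j$. Let $c,w,\beta$ be smooth functions on $[0,T]$ with values in $\R^n,\R^m,\R$, and put $z(t,x)=w(t)\cdot x+\beta(t)$. Then there are affine maps $\ell^{(k)}$ such that, uniformly for $x$ in compact sets,
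        \begin{equation}\label{eq:phase}
            k\int_0^Tc(t)\,\sigma\big(z(t,x)+k^2S(t)\big)\dd t-\ell^{(k)}(x)\longrightarrow\sum_{t_j<T}c(t_j)\Psi_j\big(z(t_j,x)\big).
        \end{equation}
        \item For even $j$ we have $\Psi_j=\gamma_j^{-1/2}\Psi$, where $\Psi$ is independent of $j$ and is not a polynomial.
    \end{enumerate}
\end{lemma}

\begin{proof}
    Let $\Lambda$ be a Lipschitz constant of $\sigma$. For derivatives of $\Lambda$-Lipschitz functions we use Borel representatives bounded by $\Lambda$. The chain rule holds almost everywhere when the inner function is a $C^1$ function of one variable.

    \emph{Property 1.} By the Arzel\`a--Ascoli theorem and a diagonal argument, there is a sequence $k\to\infty$ along which, for every $j$,
    \[
        H_{j,k}(y):=\sigma(k^2S(t_j)+y)-\sigma(k^2S(t_j))
    \]
    converges locally uniformly to a $\Lambda$-Lipschitz function $H_j$. Define
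    \begin{equation}\label{eq:psi}
        \psi_j(z)=\lim_{R\to\infty}\int_{-R}^R\big[H_j'(z+\gamma_jr^2)-H_j'(\gamma_jr^2)\big]\dd r,\qquad\Psi_j(z)=\int_0^z\psi_j.
    \end{equation}
    The integrand is $(2\gamma_jr)^{-1}$ times the $r$-derivative of $H_j(z+\gamma_jr^2)-H_j(\gamma_jr^2)$, and this difference is bounded by $\Lambda|z|$. Integration by parts shows that the limit exists, and that the region $|r|\ge R$ contributes at most $2\Lambda|z|/(|\gamma_j|R)$. In particular, $|\psi_j(z)|\le4\Lambda+2\Lambda|z|/|\gamma_j|$. This gives property 1.

    \emph{Property 2.} We claim that, uniformly for scalar functions $a,z$ in bounded subsets of $C^2([0,T])$,
    \begin{equation}\label{eq:claim}
        k\int_0^Ta\,\big[\sigma'(z+k^2S)-\sigma'(k^2S)\big]\dd t\longrightarrow\sum_{t_j<T}a(t_j)\psi_j(z(t_j)).
    \end{equation}
    Fix $R>1$, and let $\varrho(t)$ be the distance from $t$ to $\{t_j:t_j<T\}$. The function $E=\sigma(z+k^2S)-\sigma(k^2S)$ is bounded independently of $k$. The part of the left-hand side over $\{\varrho\ge R/k\}$ equals
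    \[
        \frac1k\int_{\varrho\ge R/k}\frac a{S'}E'\dd t-\frac1k\int_{\varrho\ge R/k}\frac{az'}{S'}\sigma'(z+k^2S)\dd t.
    \]
    The critical points of $S$ are nondegenerate, so $|a/S'|\le C/\varrho$ and $|(a/S')'|\le C/\varrho^2$. The first term is therefore $O(1/R)$, by parts, and the second is $O(k^{-1}\log k)$.

    Near $t_j$ we substitute $t=t_j+r/k$, with $|r|\le R$. Then $a_k(r):=a(t)$ tends to $a(t_j)$ in $C^1$, and
    \[
        \zeta_k(r):=z(t)+k^2(S(t)-S(t_j))\longrightarrow z(t_j)+\gamma_jr^2\quad\text{in }C^2.
    \]
    The region $|r|\le1/R$ contributes $O(1/R)$, both here and in \eqref{eq:psi}. On each of the two intervals $1/R\le|r|\le R$, the derivative $\zeta_k'$ stays away from zero for large $k$, and
    \[
        \int a_kH_{j,k}'(\zeta_k)\dd r=\Big[H_{j,k}(\zeta_k)\frac{a_k}{\zeta_k'}\Big]-\int H_{j,k}(\zeta_k)\Big(\frac{a_k}{\zeta_k'}\Big)'\dd r.
    \]
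    We can pass to the limit on the right, which gives $a(t_j)\int H_j'(z(t_j)+\gamma_jr^2)\dd r$. The term $\sigma'(k^2S)$ is the case $z=0$. All these estimates are uniform in $a$ and $z$. Letting $k\to\infty$ and then $R\to\infty$ proves \eqref{eq:claim}.

    Now write
    \[
        \sigma(z+k^2S)-\sigma(k^2S)-z\sigma'(k^2S)=\int_0^1z\big[\sigma'(\theta z+k^2S)-\sigma'(k^2S)\big]\dd\theta.
    \]
    For $z=z(t,x)$, the two subtracted terms are affine in $x$. Applying \eqref{eq:claim} to the pairs $(c_iz,\theta z)$, where $c_i$ are the components of $c$, and integrating in $\theta$ gives \eqref{eq:phase}.

    \emph{Property 3.} For even $j$ we have $H_j=\sigma-\sigma(0)$. Rescaling $r$ gives $\psi_j=\gamma_j^{-1/2}\psi$, where $\psi$ is defined by \eqref{eq:psi} with $\sigma$ and $1$ in place of $H_j$ and $\gamma_j$. Suppose that $\Psi=\int_0^{\,\cdot}\psi$ is a polynomial. Let $\mathcal X$ be the space of Schwartz functions with Fourier transform in $C_c^\infty(\R\setminus\{0\})$. All moments of a function $\chi\in\mathcal X$ vanish, so
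    \[
        0=\int\psi\chi=\lim_{R\to\infty}\int\sigma'\chi_R,\qquad\chi_R(y):=\int_{-R}^R\chi(y-r^2)\dd r.
    \]
    Since $\chi$ has an integrable primitive, integration by parts in $r$ gives $\|\chi_{R'}-\chi_R\|_{L^1}=O(1/R)$ for $R'>R$. By Fresnel's formula, the $L^1$ limit $\chi_\infty$ has Fourier transform
    \[
        \hat\chi_\infty(\xi)=\sqrt{\pi/|\xi|}\;e^{-\mathrm i\pi\operatorname{sgn}(\xi)/4}\,\hat\chi(\xi).
    \]
    The multiplier is smooth and nonzero away from $0$, so $\chi_\infty$ ranges over all of $\mathcal X$. Hence $\sigma'$ annihilates $\mathcal X$, and its Fourier transform is supported at $0$. Then $\sigma'$ is almost everywhere a bounded polynomial, so $\sigma$ is affine. This is a contradiction.
\end{proof}

The last lemma shows that the inner weights of a shallow network can be confined to one curve. It follows the classical duality and mollification argument (see \cite{leshno,pinkus}).

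\begin{lemma}\label{lem:curve}
    Let $p_1,\dots,p_m$ be the first $m$ primes, and let $w(r)=(p_1^{-r},\dots,p_m^{-r})$. If $\Psi\in\cC(\R)$ is not a polynomial, the functions $x\mapsto\Psi(w(r)\cdot x+\beta)$, with $r>0$ and $\beta\in\R$, span a dense subspace of $\cC(K)$ for each compact $K\subset\R^m$.
\end{lemma}

\begin{proof}
    Otherwise a nonzero signed measure $\mu$ on $K$ annihilates them. The integers $p^\nu=\prod_ip_i^{\nu_i}$ are distinct. Among the multi-indices with $\int x^\nu\dd\mu\ne0$, let $\nu$ minimise $p^\nu$. As $\Psi$ is not a polynomial, there is $\chi\in C_c^\infty(\R)$ such that $F=\Psi*\chi$ satisfies $F^{(|\nu|)}(0)\ne0$. Expand $F$ at $0$ to an order $q$ with $2^{q+1}>p^\nu$. As $r\to\infty$, we obtain
    \[
        0=\int F(w(r)\cdot x)\dd\mu=(p^\nu)^{-r}\Big(\frac{F^{(|\nu|)}(0)}{\nu!}\int x^\nu\dd\mu+o(1)\Big),
    \]
    which is impossible.
\end{proof}

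\begin{proof}[Proof of Theorem \ref{th:uat}]
    If $\sigma$ is affine, so is every network. Assume that it is not. After adding an output component if necessary, it suffices to treat even $n$ with $d=m+n+9$. Fix a compact set $K$, and let $\overline{\cH}$ be the closure of $\cH_d$ in $\cC(K,\R^n)$. This set is invariant under multiplication by scalars.

    \emph{Step 1: linear systems with one nonlinear neuron.} Consider
    \begin{equation}\label{eq:lure}
        \dot v=Mv+gy,\qquad\dot y=\sigma(a\cdot v+a_0),\qquad(v,y)\in\R^{d-2}\times\R,
    \end{equation}
    with constant $M,g,a,a_0$, and with initial values affine in $x$. We claim that every affine function of $(v(T),y(T))$ with values in $\R^n$ belongs to $\overline{\cH}$. Choose a point $z_0$ at which $\sigma$ has a derivative $\sigma_1\ne0$. For $\eta>0$, the system
    \[
        \dot u_0=\sigma(z_0),\quad\dot u=\sigma\big(z_0\mathbf1+\eta(M\tilde v+gy)\big),\quad\dot y=\sigma(a\cdot\tilde v+a_0),\qquad\tilde v:=\frac{u-u_0\mathbf1}{\eta\sigma_1},
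    \]
    is a neural ODE of width $d$ in the variables $(u_0,u,y)$. It satisfies $\dot{\tilde v}=\tilde\sigma_\eta(M\tilde v+gy)$, where $\tilde\sigma_\eta(z)=(\sigma(z_0+\eta z)-\sigma(z_0))/(\eta\sigma_1)$. These functions are uniformly Lipschitz, and tend locally uniformly to the identity as $\eta\to0$. With $u_0(0)=0$ and $u(0)=\eta\sigma_1v(0)$, Gr\"onwall's inequality proves the claim.

    \emph{Step 2: sums of arbitrary length.} Let $\mathbb T\subset\R^n$ be the product of $n/2$ unit circles, and fix $c_*\in\mathbb T$. Let $W$ be the skew-symmetric matrix that rotates these circles with frequencies $\omega_1,\dots,\omega_{n/2}$. Take $w$ from Lemma \ref{lem:curve}, and let $\varepsilon>0$. Choose the first $m+7$ components of $v$ to be
    \[
        (p_i^{-\varepsilon t}x_i)_{1\le i\le m},\qquad(\cos\omega_0t,\ \sin\omega_0t),\qquad\Theta(t).
    \]
    Let the last $n$ components $v'$ and the scalar $y$ start from zero and solve
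    \[
        \dot v'=-W(v'+c_*y),\qquad\dot y=\sigma\big(w(\varepsilon t)\cdot x+\beta_*\cos\omega_0t+k^2S(t)\big).
    \]
    This is a system \eqref{eq:lure}. Both $x$ and
    \[
        e^{TW}\big(v'(T)+c_*y(T)\big)=\int_0^Te^{tW}c_*\,\dot y(t)\dd t
    \]
    are linear functions of its final state. By Step 1 and Lemma \ref{lem:phase}, $\overline{\cH}$ contains
    \begin{equation}\label{eq:sum}
        x\mapsto\sum_{j=0}^Jc_j\Psi_j\big(w(\varepsilon t_j)\cdot x+\beta_j\big)
    \end{equation}
    for every $J$, with $c_j=e^{t_jW}c_*$ and $\beta_j=\beta_*\cos\omega_0t_j$. Apply Lemma \ref{lem:kron} to each frequency separately. Since $\beta_*$ is free and $\overline{\cH}$ is closed, $\overline{\cH}$ contains \eqref{eq:sum} for \emph{all} $c_j\in\mathbb T$ and $\beta_j\in\R$.

    \emph{Step 3: density of these sums.} The set $\mathbb T$ is symmetric and spans $\R^n$. By Lemma \ref{lem:curve}, it is enough to approximate a finite sum
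    \[
        F(x)=\sum_la_l\hat c_l\Psi\big(w(r_l)\cdot x+\hat\beta_l\big),\qquad a_l>0,\quad\hat c_l\in\mathbb T.
    \]
    By continuity we may take the $r_l>0$ distinct. For small $h>0$, the intervals $I_l=[r_l,r_l+ha_l]$ are disjoint and lie in some interval $(0,R)$. In \eqref{eq:sum} we use the $O(1/\varepsilon)$ indices with $\varepsilon t_j\le R$.

    If $j$ is even and $\varepsilon t_j\in I_l$, put $(c_j,\beta_j)=(\hat c_l,\hat\beta_l)$. Recall that $t_{j+2}-t_j\to\pi$, and that $\gamma_j\to1$ along even $j$. After multiplication by $\pi\varepsilon$, the sum of these terms therefore converges uniformly on $K$, as $\varepsilon\to0$, to
    \[
        F_h(x)=\sum_l\int_{I_l}\hat c_l\Psi\big(w(r)\cdot x+\hat\beta_l\big)\dd r.
    \]
    For all other indices, put $\beta_j=0$ and $c_j=\pm c_*$. By property 1 of Lemma \ref{lem:phase}, the functions $\Psi_j(w(r)\cdot x)$, $j\ge0$, $r>0$, form a totally bounded subset of $\cC(K)$. Divide it into $N_\eta$ classes of diameter at most $\eta$, and let the signs alternate within each class. After multiplication by $\pi\varepsilon$, the sum of these terms has norm at most $C(\eta+\varepsilon N_\eta)$, with $C$ independent of $\varepsilon$ and $\eta$. Letting $\varepsilon\to0$ and then $\eta\to0$ gives $F_h\in\overline{\cH}$. Finally, $F_h/h\to F$ as $h\to0$.
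\end{proof}

\begin{remark}
    Theorem \ref{th:uat} covers the ReLU, $\tanh$, the logistic function, the GELU, and every non-affine function satisfying Assumption \ref{ass:slope}. Affine activation functions must also be excluded in \cite[Theorem 2.1]{source}.
\end{remark}

\subsection{Remarks on stability}
Suppose that Assumption \ref{ass:slope} holds. As in \cite{source}, let $\Omega_\alpha$ be the set of diagonal matrices with diagonal entries in $[\alpha,1]$, and put
\[
    \delta_\star(A)=\max_{D\in\Omega_\alpha}\mu_2(DA).
\]
For any $u,u'$, there is $D\in\Omega_\alpha$ with $\sigma(Au+b)-\sigma(Au'+b)=DA(u-u')$. The time-$t$ flow maps of \eqref{eq:node} thus satisfy
\begin{equation}\label{eq:contr}
    \|\phi_t(u)-\phi_t(u')\|\le e^{t\delta_\star(A)}\|u-u'\|,\quad t\ge0.
\end{equation}
Hence the \emph{stability bound} $\|A_1\|\|A_2\|e^{\delta_\star(A)}$ is a Lipschitz constant of $\varphi$.

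\begin{definition}
    For $L>0$, we denote by $\cH_d(L)$ the set of networks \eqref{eq:net} of width $d$ with $\|A_1\|\|A_2\|e^{\delta_\star(A)}\le L$.
\end{definition}

The proof of Theorem \ref{th:uat} gives no control of this bound. The remaining sections determine, up to an additive constant, the width at which $\cH_d(L)$ approximates every $L$-Lipschitz map.

\section{Lower bounds on the width}\label{sec:lower}
The first part of the next theorem is a standard obstruction (compare \cite{dupont,zhang}). We include it because the second part uses it.

\begin{theorem}\label{th:lower}
    Let $\sigma$ be Lipschitz continuous and let $L>0$.
    \begin{enumerate}
        \item If $\cH_d$ approximates every $L$-Lipschitz map $\R^m\to\R^n$, then $d\ge\max\{m+1,n\}$.
        \item If Assumption \ref{ass:slope} holds and $\cH_d(L)$ approximates every such map, then $d\ge m+n-5$.
    \end{enumerate}
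\end{theorem}

We need a finite configuration, which comes from the classical fact that the Voronoi cells of points on the positive moment curve in $\R^3$ are pairwise adjacent.

\begin{lemma}\label{lem:nodes}
    For each integer $r\ge2$ there are distinct points $p_a$ and $p_{ab}=p_{ba}$ in $\R^3$, where $a\ne b$ range over $\{1,\dots,r\}$, and a $1$-Lipschitz function $h:\R^3\to\R$ with the following property. Two distinct points $p,p'$ among these satisfy $|h(p)-h(p')|=\|p-p'\|$ if and only if they form a pair $\{p_a,p_{ab}\}$.
\end{lemma}

\begin{proof}
    Put $p_a=(a,a^2,a^3)$ and $h(p)=\min_a\|p-p_a\|$. The polynomial
    \[
        (s-a)^2(s-b)^2\big(s^2+2(a+b)s+1+3(a+b)^2-2ab\big)
    \]
    equals $s^6+s^4$ plus a cubic. Up to an additive constant, it is therefore $\|(s,s^2,s^3)-p_{ab}\|^2$ for some $p_{ab}\in\R^3$. Its last factor is positive for $s>0$. So, among $p_1,\dots,p_r$, the nearest points to $p_{ab}$ are exactly $p_a$ and $p_b$. This settles all pairs that contain one of $p_1,\dots,p_r$. Finally, suppose that $h(p_{a'b'})=h(p_{ab})+\|p_{a'b'}-p_{ab}\|$. By the triangle inequality, $p_a$ and $p_b$ are then nearest points to $p_{a'b'}$, so $\{a',b'\}=\{a,b\}$.
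\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
    Rescaling $\ell_2$, we may assume that $L=1$.

    \emph{Part 1.} Approximating a map that takes $n+1$ affinely independent values requires $\operatorname{rank}A_2=n$, so $d\ge n$. Next, let the first component $\varphi_1$ be at distance less than $1/2$ from $\|x\|$ on the closed unit ball. Then $\varphi_1(0)$ is smaller than every value on the sphere. So $A_1$ is injective, and $\varphi_1$ is nonconstant with an interior minimum. If $d\le m$, then $d=m$ and $\phi\circ\ell_1$ is a homeomorphism. This makes $\varphi_1$ an open map, a contradiction.

    \emph{Part 2.} By part 1, we may assume that $m'=m-3\ge2$ and $n'=n-1\ge2$. Put $v_{ij}=(e_i,e_j)\in\R^{m'}\times\R^{n'}$, and write $v=(v^x,v^y)$ for vectors in this product. Let $V_1,\dots,V_r$ be all the sets
    \[
        \{0,\ v_{ij},\ v_{kl},\ v_{ij}+v_{kl}\},\qquad i\ne k,\quad j\ne l.
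    \]
    On each of them, $v^x\mapsto v^y$ is an isometry between the vertices of two unit squares. To the points of Lemma \ref{lem:nodes} attach the sets $V(p_a)=V_a$ and $V(p_{ab})=V_a\cap V_b$, and define
    \[
        f(p,\eta v^x)=(h(p),\eta v^y),\qquad v\in V(p).
    \]
    This is a map from a finite set $X\subset\R^m$ to $\R^n$. It preserves all distances in the part of $X$ lying over a pair $\{p_a,p_{ab}\}$. For small $\eta>0$, it decreases all other distances. By Kirszbraun's theorem \cite{kirszbraun}, it extends to a $1$-Lipschitz map on $\R^m$.

    Choose indices $a,b$ with $v_{11}\in V_a$ and $v_{12}\in V_b$. For a map $g$ on $X$, put
    \[
        \Delta(g)=\eta^{-1}\big\|g(p_a,\eta e_1)-g(p_a,0)-g(p_b,\eta e_1)+g(p_b,0)\big\|.
    \]
    Then $\Delta(f)=\sqrt2$, while $\Delta$ vanishes on affine maps. Let $\varphi\in\cH_d(1)$ be so close to $f$ on $X$ that $\Delta(\varphi)>1$, and set
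    \[
        g_t=\|A_1\|^{-1}e^{-t\delta_\star(A)}\phi_t\circ\ell_1,\quad t\in[0,1].
    \]
    The map $g_0$ is affine and $1$-Lipschitz, and $\varphi$ is a $1$-Lipschitz affine function of $g_1$. Thus $\Delta(g_0)=0$ and $\Delta(g_1)>1$, so $\Delta(g_t)=1$ for some $t$. By \eqref{eq:contr},
    \[
        \|\varphi(x)-\varphi(x')\|\le\|g_t(x)-g_t(x')\|\le\|x-x'\|.
    \]
    Let $\varphi\to f$ on $X$. After translations, a subsequence of the maps $g_t$ converges to a map $g:X\to\R^d$. It satisfies $\Delta(g)=1$, and it preserves every distance that $f$ preserves.

    An isometry takes the vertices of a rectangle to the vertices of a rectangle. Applied over the pairs $\{p_a,p_{ab}\}$, this shows that
    \[
        u(v)=\eta^{-1}\big(g(p,\eta v^x)-g(p,0)\big)
    \]
    is the same for all $p$ with $v\in V(p)$. Put $u_{ij}=u(v_{ij})$, and let $i\ne k$ and $j\ne l$. The same fact, applied to the squares, shows that $u_{ij}$ and $u_{kl}$ are orthonormal and that
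    \[
        u_{ij}+u_{kl}=u(v_{ij}+v_{kl})=u(v_{il}+v_{kj})=u_{il}+u_{kj}.
    \]
    Therefore $u_{ij}=y_i+z_j$, with $y_i=u_{i1}$ and $z_j=u_{1j}-u_{11}$. Moreover,
    \[
        2(y_i-y_k)\cdot(z_j-z_l)=\|u_{ij}\|^2-\|u_{il}\|^2-\|u_{kj}\|^2+\|u_{kl}\|^2=0,
    \]
    and hence $\|y_i-y_k\|^2+\|z_j-z_l\|^2=\|u_{ij}-u_{kl}\|^2=2$. Since $\|z_1-z_2\|=\Delta(g)=1$, all these differences have norm one. It follows that $u_{ij}\cdot u_{kl}=\frac12v_{ij}\cdot v_{kl}$ for all indices, equal or not. The $v_{ij}$ span a space of dimension $m'+n'-1$, and so do the $u_{ij}\in\R^d$. Thus $d\ge m+n-5$.
\end{proof}

\section{Universal approximation theorem with Lipschitz and fixed-norm constraints}\label{sec:stable}
We now impose both constraints of \cite{source}: the norms are $\|A_1\|\ge1$ and $\|A_2\|=1$, and the Lipschitz constant of the flow map is controlled through $\delta_\star(A)$. Let $\sigma_\alpha(z)=\max\{z,\alpha z\}$ be the LeakyReLU. We require $\sigma-\sigma_\alpha$ to be bounded, as it is for both examples in \cite[Remark 1.1]{source}.

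\begin{theorem}\label{th:stable}
    Let $\sigma$ satisfy Assumption \ref{ass:slope}, with $\sigma-\sigma_\alpha$ bounded, and let $d\ge m+n+10$. Let $L>0$ and let $f:\R^m\to\R^n$ be $L$-Lipschitz. For each compact $K\subset\R^m$ and each $\varepsilon>0$, there is a network \eqref{eq:net} of width $d$ such that
    \[
        \|f-\varphi\|_{\infty,K}\le\varepsilon,\qquad\|A_1\|\ge1,\qquad\|A_2\|=1,\qquad\|A_1\|e^{\delta_\star(A)}\le L.
    \]
\end{theorem}

Three lemmas are needed. The first approximates $f$ by projections onto half-spaces. The second obtains these projections from a single one and from commuting rotations. The third realises the result as a flow.

The first lemma uses the leapfrog path from the theory of continuous contractions \cite{bezdek}. Goujon \cite{goujon} moves finite data along a discretised version of this path by proximal maps, and reduces those to half-space projections through an epigraph. We follow the same plan, with an explicit lifting that keeps the dimension fixed.

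\begin{lemma}\label{lem:half}
    Let $H$ be a Euclidean space with $\dim H\ge m+n+2$. Every $1$-Lipschitz map $f:\R^m\to\R^n$ is approximated by the maps $Q\circ F\circ E$, where $E:\R^m\to H$ is an affine isometry, $Q:H\to\R^n$ is linear of norm one, and $F$ is a finite composition of nearest-point projections onto half-spaces whose boundaries contain $0$.
\end{lemma}

\begin{proof}
    All maps involved are $1$-Lipschitz, so it suffices to approximate $f$ at finitely many distinct points $x_i$. Put $y_i=f(x_i)$. Multiplying $f$ by a number slightly less than one, we may assume that $\|y_i-y_j\|<\|x_i-x_j\|$ for $i\ne j$. For $R>0$, define the curves
    \[
        Z_i(\theta)=\Big(x_i\cos\theta,\ y_i\sin\theta,\ R\sin^2\theta+\frac{\|x_i\|^2-\|y_i\|^2}{4R}\Big)\in\R^{m+n+1}.
    \]
    For $i\ne j$ and $0<\theta<\pi/2$, a direct computation gives
    \begin{equation}\label{eq:normal}
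        Z_i'\cdot(Z_j-Z_i)=\tfrac12\sin\theta\cos\theta\,\big(\|x_j-x_i\|^2-\|y_j-y_i\|^2\big)>0.
    \end{equation}
    Take $R$ large and then $\theta_0>0$ small. Then $Z_i(\theta_0)$ is close to $(x_i,0,0)$, and the middle block of $Z_i(\pi/2-\theta_0)$ is close to $y_i$.

    Let $\theta<\theta'$ be consecutive points of a partition of $[\theta_0,\pi/2-\theta_0]$. The projection onto
    \[
        \big\{\zeta:\ (Z_i(\theta')-Z_i(\theta))\cdot(\zeta-Z_i(\theta'))\ge0\big\}
    \]
    sends $Z_i(\theta)$ to $Z_i(\theta')$. If the partition is fine enough, then by \eqref{eq:normal} and uniform continuity it fixes $Z_j(\theta)$ and $Z_j(\theta')$ for all $j\ne i$. Moving the points one at a time, we obtain a composition of projections that sends each $Z_i(\theta_0)$ to $Z_i(\pi/2-\theta_0)$. This proves the lemma with affine half-spaces, the embedding $x\mapsto(x,0,0)$, and the projection $Q$ onto the middle block.

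    Finally, add a coordinate $s$ with initial value $0$, and replace each half-space $\{\nu\cdot\zeta\ge\beta\}$ by $\{\nu\cdot\zeta\ge\beta(1+s/\rho)\}$. As $\rho\to\infty$, the new projections converge locally uniformly to the old ones, extended by the identity in $s$. All new boundaries contain $(0,-\rho)$, which we take as the origin. Any further coordinates of $H$ are left unused.
\end{proof}

Let $N=2q$ be the even number in $\{m+n+3,m+n+4\}$. Choose an orthonormal basis $\sa_1,\sfb_1,\dots,\sa_q,\sfb_q$ of $\R^N$ with $e_1=q^{-1/2}\sum_i\sa_i$. Writing $u\wedge v=uv^\top-vu^\top$, we define
\[
    J_i=\sa_i\wedge\sfb_i,\qquad\mathbb G=\Big\{\exp\sum_i\theta_iJ_i\ :\ \theta\in\R^q\Big\},\qquad P(\xi)=((\xi_1)_+,\xi_2,\dots,\xi_N).
\]
Thus $\mathbb G$ consists of independent rotations of $q$ orthogonal planes. Let $\cS$ be the closure, under locally uniform convergence, of the finite compositions of $P$ and elements of $\mathbb G$. These maps are $1$-Lipschitz, so $\cS$ is closed under composition.

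\begin{lemma}\label{lem:torus}
    Let $H=e_1^\perp$. Every projection of $H$ onto a half-space whose boundary contains $0$ is the restriction of an element of $\cS$.
\end{lemma}

\begin{proof}
    Since $-I\in\mathbb G$, the orthogonal projection $\Pi=(-I)\circ P\circ(-I)\circ P$ onto $H$ belongs to $\cS$. So does the limit, familiar from the quantum Zeno effect,
    \[
        \lim_{r\to\infty}\big(\Pi e^{sJ_i/r}\Pi\big)^r=e^{s\,\sg_i\wedge\sfb_i}\,\Pi,\qquad\sg_i:=\Pi\sa_i,\quad s\in\R.
    \]
    Let $\mathcal G\subset SO(H)$ be the closed group generated by these exponentials. Then $U\Pi\in\cS$ for every $U\in\mathcal G$. We have $\sg_i\cdot\sfb_j=0$ for all $i,j$, and $\sg_i\cdot\sg_j=-1/q$ for $i\ne j$. Hence, for $i\ne j$, the Lie algebra of $\mathcal G$ contains in turn
    \begin{gather*}
        [\sg_i\wedge\sfb_i,\sg_j\wedge\sfb_j]=\tfrac1q\,\sfb_i\wedge\sfb_j,\qquad[\sg_i\wedge\sfb_i,\sfb_i\wedge\sfb_j]=\sg_i\wedge\sfb_j,\\
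        [\sg_i\wedge\sfb_1,\sg_j\wedge\sfb_1]=-\sg_i\wedge\sg_j.
    \end{gather*}
    The vectors $\sg_i,\sfb_i$ span $H$, so $\mathcal G=SO(H)$. For $R=\exp(\frac\pi2\sum_iJ_i)$, the vector $Re_1=-q^{-1/2}\sum_i\sfb_i$ lies in $H$. Thus $R\circ P\circ R^{-1}$ restricts to a projection of $H$ onto a half-space. Its conjugates by $SO(H)$ give all the others.
\end{proof}

The key step is the following. We add a strong uniform damping to a nearly dissipative matrix. The damping turns the kink of the LeakyReLU into a wall, as in the penalisation of a sweeping process \cite{moreau}. It also makes $\delta_\star$ asymptotically equal to the true contraction rate, so that nothing is lost in the stability bound.

\begin{lemma}\label{lem:flow}
    Let $\sigma=\sigma_\alpha$, and let $F=P\circ R_J\circ\dots\circ P\circ R_1$ with $R_j\in\mathbb G$. Let $K'\subset\R^N$ be compact and $\eta>0$. For every sufficiently large $\mu$ there are $A\in\R^{(N+6)\times(N+6)}$, $o\in\R^{N+6}$ and $o'\in\R^N$ such that $\delta_\star(A)\le-\mu+\eta$ and
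    \[
        \big\|e^\mu\operatorname{pr}\phi_{A,0}\big((\xi,0)+o\big)-o'-F(\xi)\big\|\le\eta,\qquad\xi\in K',
    \]
    where $\operatorname{pr}$ is the projection onto the first $N$ coordinates.
\end{lemma}

\begin{proof}
    \emph{Step 1: the weights.} Let $\tau_1<\dots<\tau_J$ be the first $J$ positive zeros of $S$, and let $\tau_0=0$. By Lemma \ref{lem:clock}, the increments $\tau_j-\tau_{j-1}$ are linearly independent over $\Q$. Apply Lemma \ref{lem:kron} in each of the $q$ planes. After an arbitrarily small change of the $R_j$, we may assume that
    \[
        R_j=e^{(\tau_j-\tau_{j-1})W},\quad j=1,\dots,J,
    \]
    for a single skew-symmetric matrix $W=\sum_i\omega_iJ_i$.

    Put $M=1+\max_{\xi\in K'}\|\xi\|$. Take $h\in(0,1)$ so small that the windows $[\tau_j-h,\tau_j+h]$ are disjoint, lie in $(0,\infty)$, and each contain one zero of $S$. Put $T=\tau_J+h$. Then choose $k$ such that $k^2S\ge M+1$ on $[0,T]$ outside the windows.

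    Let $U$ be an orthogonal $6\times6$ matrix with first column $\mathbf1/\sqrt6$, and put $y(t)=U(5,\Theta(t))$, with $\Theta$ as in \eqref{eq:theta}. Then $\dot y=Gy$ with $\mu_2(G)\le0$, and all entries of $y(t)$ are at least $5/\sqrt6-\sqrt3>0$. Both $1$ and $S$ are linear functions of $y$, so there is a matrix $C$ with
    \[
        r(t):=(k^2S(t),\ M+1,\dots,M+1)=Cy(t)\in\R^N.
    \]
    For $\lambda=\mu/T$, we define
    \[
        B=\begin{bmatrix}W&\lambda^{-1}(CG-WC)\\0&G\end{bmatrix},\qquad A=\frac T\alpha(B-\lambda I),\qquad\beta=\frac1\alpha-1>0.
    \]

    \emph{Step 2: the logarithmic norm.} If $D\in\Omega_\alpha$, then $D/\alpha=I+\operatorname{diag}(\beta_i)$ with $0\le\beta_i\le\beta$. For a unit vector $v$,
    \[
        \frac1Tv^\top DAv=v^\top Bv-\lambda+\sum_i\beta_i\big(v_i(Bv)_i-\lambda v_i^2\big)\le\mu_2(B)-\lambda+\frac{\beta\|B\|^2}{4\lambda}.
    \]
    As $\lambda\to\infty$, the norm of $B$ stays bounded and $\mu_2(B)\le\lambda^{-1}\|CG-WC\|$. Hence $\delta_\star(A)\le-\mu+\eta$ for large $\mu$.

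    \emph{Step 3: the rescaled equation.} Let $u$ solve \eqref{eq:node} with $b=0$. Since $\sigma_\alpha(z)=\alpha z+(1-\alpha)z_+$, the function $v(t)=e^{\lambda t}u(t/T)$ solves
    \[
        \dot v=Bv+\beta(Bv-\lambda v)_+,\quad t\in[0,T].
    \]
    Note that $B(\xi+r,\lambda y)=(W\xi+\dot r,\lambda\dot y)$, and that $\dot y-\lambda y\le0$ entrywise for large $\lambda$. Therefore $v=(\xi+r,\lambda y)$ is a solution whenever
    \begin{equation}\label{eq:wall}
        \dot\xi=W\xi+\beta\big(W\xi+\dot r-\lambda(\xi+r)\big)_+.
    \end{equation}
    Take $o=(r(0),\lambda y(0))$ and $o'=r(T)$. It remains to prove that $\|\xi(T)-F(\xi(0))\|\le\eta$ for $\xi(0)\in K'$.

    \emph{Step 4: crossing a window.} As $W$ is skew-symmetric and $r\ge0$ entrywise, \eqref{eq:wall} gives
    \[
        \frac12\frac{\mathrm d}{\mathrm dt}\|\xi\|^2\le\frac{\beta}{4\lambda}\|W\xi+\dot r\|^2.
    \]
    While $\|\xi\|\le M$, the right-hand side is $O(1/\lambda)$. For large $\lambda$ we thus have, on all of $[0,T]$,
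    \[
        \|\xi\|\le M\qquad\text{and}\qquad\|W\xi+\dot r\|\le\lambda h.
    \]
    So the $i$-th entry of the nonlinear term in \eqref{eq:wall} vanishes whenever $\xi_i+r_i\ge h$. For $i\ge2$ this always holds. For $i=1$ it holds outside the windows, and whenever $\xi_1\ge h$.

    Put $M_0=\|W\|M$ and $\xi^\pm=\xi(\tau_j\pm h)$. For $i\ge2$ we have $|\xi_i^+-\xi_i^-|\le2M_0h$. Further, $\dot\xi_1\ge-M_0$ at all times, and $\dot\xi_1\le M_0$ when $\xi_1\ge h$. Hence
    \[
        \xi_1^--2M_0h\le\xi_1^+\le\max\{\xi_1^-,h\}+2M_0h.
    \]
    The window contains an interval of positive length, independent of $\lambda$, on which $k^2S\le h$. If $\xi_1\le-3h$ throughout that interval, then $\dot\xi_1\ge\beta\lambda h-M_0$ there. For large $\lambda$, this contradicts $\|\xi\|\le M$. Consequently $\xi_1^+\ge-3h-2M_0h$.

    Together, these estimates give $\xi^+=P(\xi^-)+O(h)$, with a constant that depends only on $N$ and $M_0$. Outside the windows, $\dot\xi=W\xi$. Since $P$ and the rotations are $1$-Lipschitz, it follows that
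    \[
        \xi(T)=F(\xi(0))+O(h),
    \]
    uniformly on $K'$, with a constant that depends only on $J$, $N$ and $M_0$. We choose first $h$, then $k$, and then the threshold for $\mu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:stable}]
    Let $\eta>0$. Apply Lemma \ref{lem:half} to $f/L$ in $H=e_1^\perp$, whose dimension is at least $m+n+2$, and then apply Lemma \ref{lem:torus}. This gives an affine isometry $E:\R^m\to H$, a linear map $Q:\R^N\to\R^n$ of norm one, and a finite composition $F$ of $P$ and elements of $\mathbb G$, with
    \[
        \|f/L-Q\circ F\circ E\|_{\infty,K}\le\eta.
    \]
    A final rotation can be absorbed into $Q$, and $P$ is the identity on $H$. So we may take $F$ as in Lemma \ref{lem:flow}. Apply that lemma with $K'=E(K)$, and with $\mu>\eta$ so large that $c:=Le^{\mu-\eta}\ge1$. Put $b=0$ and
    \[
        \ell_1(x)=c\big((E(x),0)+o\big),\qquad\ell_2(u)=Q\operatorname{pr}u-Le^{-\eta}Qo'.
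    \]
    Then $\|A_1\|=c$, $\|A_2\|=1$ and $ce^{\delta_\star(A)}\le L$.

    For $\sigma=\sigma_\alpha$ the flow map is positively homogeneous, so the network is within $2L\eta$ of $e^{-\eta}f$ on $K$. For general $\sigma$, let $u$ and $\bar u$ be the solutions for $\sigma$ and $\sigma_\alpha$ with the same initial value. The argument for \eqref{eq:contr} gives, almost everywhere,
    \[
        \frac{\mathrm d}{\mathrm dt}\|u-\bar u\|\le-(\mu-\eta)\|u-\bar u\|+\sqrt{N+6}\,\sup|\sigma-\sigma_\alpha|.
    \]
    Therefore
    \[
        \|f-\varphi\|_{\infty,K}\le\eta\|f\|_{\infty,K}+2L\eta+\frac{\sqrt{N+6}\,\sup|\sigma-\sigma_\alpha|}{\mu-\eta},
    \]
    which is at most $\varepsilon$ for small $\eta$ and large $\mu$. The width is $N+6\le m+n+10$. To reach width $d$, we add uncoupled neurons with diagonal weight $-\mu/\alpha$ and zero input and output weights. They affect none of the bounds.
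\end{proof}

Since limits of $L$-Lipschitz maps are $L$-Lipschitz, Theorems \ref{th:lower} and \ref{th:stable} give the following.

\begin{corollary}
    Let $\sigma$ be as in Theorem \ref{th:stable}, and let $L>0$. For $d\ge m+n+10$, the maps approximated by $\cH_d(L)$ are exactly the $L$-Lipschitz maps. The least width $d_{\min}$ with this property satisfies
    \[
        m+n-5\le d_{\min}\le m+n+10.
    \]
\end{corollary}

\begin{remark}
    There is no conflict with the approximation lower bound of \cite[Section 3]{source}. That bound concerns one network, obtained by perturbing $A$ while the other parameters stay fixed.
\end{remark}

\section{Conclusions}
A one-layer weight-tied neural ODE with $m+n+10$ neurons is universal for every non-affine Lipschitz activation function. For activation functions of LeakyReLU type, the same number of neurons approximates each Lipschitz map with a stability bound no larger than the Lipschitz constant of the target. The width is optimal up to an additive constant in the constrained problem, and also in the unconstrained problem when $\min\{m,n\}$ is bounded.

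These results are qualitative: we give no bound on the size or precision of the weights. Also, Theorem \ref{th:stable} prescribes only the product $\|A_1\|e^{\delta_\star(A)}$, and its two factors depend on the target and the accuracy. We have not determined which maps can be approximated when both factors are fixed in advance, nor the exact minimal widths.

\end{document}
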